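# A short proof of the L^∞ convergence of Neumann series in missing data problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen (2010) proved that the Neumann series for the inverse of the nonparametric information operator converges in $L^\infty$ under three conditions: the data are missing at random, the probability of a complete observation is at least $\sigma>0$, and the density of the $p$ full-data variables is bounded above and away from zero on a product set. His proof is an induction over a family of conditional $L^2$ norms. We give a direct proof under the same conditions. It adds a small point mass to each coordinate and then uses only the Cauchy–Schwarz inequality and Fubini's theorem. It also improves the bound on the $N$th term from order $N^{p}(1-\sigma)^N$ to order $N^{p/2}(1-\sigma)^N$, with an explicit constant. For bounded full-data scores, the argument extends to the efficient scores in parametric regression, marginal regression, and Cox regression with a positive probability of reaching the end of follow-up.

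**Keywords:** Change of measure; Information operator; Nonmonotone missing data; Rate of convergence

## 1 Introduction

Write $Y=(Y_1,\dots,Y_p)$ for the full data and $R\subseteq[p]=\{1,\dots,p\}$ for the set of observed coordinates. For $r\subseteq[p]$, put $Y_r=(Y_j)_{j\in r}$. Suppose that the law $P_Y$ of $Y$ has a density $f$ with respect to a product $\mu=\mu_1\otimes\dots\otimes\mu_p$ of $\sigma$-finite measures, such as counting and Lebesgue measures. The nonparametric information operator is
$$m(s)=E[E\{s(Y)\mid R,Y_R\}\mid Y],\qquad s\in L^2(P_Y).$$
We assume that the data are missing at random (Rubin, 1976),
$$P(R=r\mid Y)=\pi_r(Y_r)\quad\text{for all } r, \tag{1}$$
and that
$$\pi_{[p]}(Y)\ge\sigma>0. \tag{2}$$
Under these conditions Robins, Rotnitzky, and Zhao (1994) showed that $m$ is invertible in $L^2$, and they expressed optimal estimating functions through $m^{-1}$. With nonmonotone patterns there is in general no closed form for $m^{-1}$, and one turns to the Neumann series $\sum_{k\ge0}(I-m)^k$. Xu et al. (2025) give a recent discussion.

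The asymptotic theory of the resulting estimators calls for uniform convergence of this series. Chen (2010, Lemma 2 and Theorem 1) established it under the density condition (3) below, with $N$th term of order $N^p(1-\sigma)^N$. For each subset of the variables, he splits $m$ into two parts. One part is shown to be self-adjoint and bounded below in the $L^2$ norm conditional on that subset. The other is controlled by the norms of smaller subsets. The resulting recursions in $N$ are solved by induction on the size of the subset. We know of no other proof in this generality. Supremum norm invertibility in the related bivariate censoring model was studied earlier by van der Laan (1996).

In this article we replace the family of norms by a single $L^2$ norm, whose measure has an atom at the point where a bound is wanted. One inequality for $I-m$ in this norm gives the theorem, with the exponent $p$ halved. The splitting, the self-adjointness argument, the coupled recursions, and the induction are no longer needed. Section 2 contains the whole proof and uses no result from the works above. Section 3 applies the method to efficient scores.

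## 2 L^∞ convergence of the Neumann series for m^{-1}

Besides (1) and (2), we assume, as Chen does, that $f$ vanishes outside a compact set $\mathcal Y=\mathcal Y_1\times\dots\times\mathcal Y_p$ and that
$$0<\varepsilon\le f\le M<\infty\quad\text{on }\mathcal Y. \tag{3}$$
Put $\kappa=M/\varepsilon$ and $\rho=1-\sigma$. We write $\|\cdot\|_\infty$ for the norm of $L^\infty(P_Y)$ and for the associated operator norm.

By (3), $0<\mu(\mathcal Y)<\infty$. We may therefore rescale each $\mu_j$ to be a probability measure on $\mathcal Y_j$, which leaves $\kappa$ unchanged. Then $f$ and all the conditional densities
$$f(y_{r^c}\mid y_r)=f(y)\Big/\int f(y_r,\cdot)\,d\bigotimes_{j\notin r}\mu_j$$
lie between $1/\kappa$ and $\kappa$. These densities define the conditional law $P(\cdot\mid y_r)$ and the conditional mean $E_rs(y)=E(s\mid Y_r=y_r)$ at every point of $\mathcal Y$, for bounded measurable $s$. By (1), $m=\sum_r\pi_rE_r$, so $I-m$ is the operator
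$$Ts=\sum_{r\ne[p]}\pi_r\,(s-E_rs),\qquad\text{where}\quad \sum_{r\neq[p]}\pi_r\le\rho\quad\text{by (2)}. \tag{4}$$

**Lemma 1.** *Let $Q$ be a probability measure, and let $\lambda\ge Q$ be a measure of total mass at most $b$. For bounded measurable $s$,*
$$\int\Big(s-\int s\,dQ\Big)^2d\lambda\le b\int s^2\,d\lambda .$$

**Proof.** Let $\eta=\lambda-Q$ have mass $c\le b-1$. Put $\alpha=\int s\,dQ$ and $\beta=\int s\,d\eta$. Expanding the square and applying the Cauchy–Schwarz inequality to $\alpha$ and $\beta$ gives
$$\int(s-\alpha)^2d\lambda-\int s^2d\lambda=c\alpha^2+\beta^2-(\alpha+\beta)^2\le c\int s^2dQ+c\int s^2d\eta=c\int s^2d\lambda.\qquad\square$$

**Lemma 2.** *Under (1)–(3), for every $N\ge1$,*
$$\|(I-m)^N\|_\infty\le\kappa^{1/2}(4\kappa N)^{p/2}(1-\sigma)^N .$$

**Proof.** Fix $a\in\mathcal Y$ and $t\ge0$, and let $\delta_{a_j}$ be the unit mass at $a_j$. Define
$$d\nu=f\,d\bigotimes_{j=1}^p(\mu_j+t\delta_{a_j}),\qquad \|s\|_\nu^2=\int s^2d\nu,\qquad b=(1+\kappa t)^p .$$
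For fixed $r$ and $y_r$, the measure
$$d\nu_{y_r}=f(\cdot\mid y_r)\,d\bigotimes_{j\notin r}(\mu_j+t\delta_{a_j})$$
satisfies $\nu_{y_r}\ge P(\cdot\mid y_r)$ and has mass at most $1+\kappa\{(1+t)^p-1\}\le b$. Taking $r=\emptyset$ shows that $\nu$ itself has mass at most $b$. By Fubini's theorem, $\nu$ is a mixture over $y_r$ of the measures $\nu_{y_r}$. Applying Lemma 1 to each of them gives
$$\int h\,(s-E_rs)^2d\nu\le b\int h\,s^2d\nu\qquad\text{for every } h=h(y_r)\ge0. \tag{5}$$
By (4), the Cauchy–Schwarz inequality, and (5) with $h=\pi_r$,
$$\|Ts\|_\nu^2\le\rho\sum_{r\ne[p]}\int\pi_r(s-E_rs)^2d\nu\le\rho b\int\sum_{r\ne[p]}\pi_r\,s^2d\nu\le\rho^2b\,\|s\|_\nu^2. \tag{6}$$
Now let $|s|\le1$. Since $\nu(\{a\})\ge t^p/\kappa$,
$$\kappa^{-1}t^p\,|T^Ns(a)|^2\le\|T^Ns\|_\nu^2\le\rho^{2N}b^{N+1}. \tag{7}$$
Take $t=1/(\kappa N)$. Then $b^{N+1}=(1+1/N)^{p(N+1)}\le4^p$, so $|T^Ns(a)|^2\le\kappa(4\kappa N)^p\rho^{2N}$, as claimed.

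If the inequality in (4) holds only outside a $\mu$-null set $D$, the same argument applies for $\mu$-almost every $a$, which suffices. Indeed, $\int\nu(D)\,d\mu(a)\le\kappa(1+t)^p\mu(D)=0$. $\square$

**Theorem 1.** *Under (1)–(3), the operator $m^{-1}$ defined on $L^2(P_Y)$ by the Neumann series maps $L^\infty(P_Y)$ boundedly onto itself and is the two-sided inverse there of the bounded operator $m$. Moreover, for $N\ge1$,*
$$\Big\|m^{-1}-\sum_{k=0}^{N-1}(I-m)^k\Big\|_\infty\le K N^{p/2}(1-\sigma)^N,$$
*where $K$ depends only on $p$, $\kappa$, and $\sigma$. The same statements hold on the mean-zero subspaces.*

**Proof.** By Lemma 2, $m$ is bounded on $L^\infty(P_Y)$ and $\sum_k\|T^k\|_\infty<\infty$. Hence $A_N=\sum_{k<N}T^k$ converges in operator norm to a bounded operator $A$. From $mA_N=A_Nm=I-T^N$ we get $mA=Am=I$. The rate follows from $A-A_N=AT^N$ and Lemma 2.

Inequality (6) with $t=0$ shows that the series also converges on $L^2(P_Y)$. Its two sums agree on bounded functions, because convergence in $L^\infty(P_Y)$ implies convergence in $L^2(P_Y)$. Finally, each term of $Ts$ in (4) has mean zero, so $m$ and $A$ preserve the mean. $\square$

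## 3 L^∞ convergence of the Neumann series for efficient scores

Let $S$ be the full-data score for the parameter of interest, and let $\mathcal P$ be the projection onto the full-data nuisance tangent space. Put $G=\mathcal PT$. The successive approximations to the efficient score (Robins et al., 1994; Chen, 2010) are $E(U_N\mid R,Y_R)$, where
$$U_0=S,\qquad U_N=(I-\mathcal P)S+GU_{N-1}.$$
Thus $U_{N+1}-U_N=-G^N\mathcal PmS$. In each model below, we use the expression for $\mathcal P$ given by Chen, and it maps bounded functions to bounded functions. For bounded $S$, a bound $\|G^N\|_\infty\le KN^q\rho^N$ therefore implies that the approximations converge in $L^\infty$ at rate $N^q\rho^N$. From here on, $K$ denotes a constant independent of $N\ge1$.

Keep $\nu$, $t$, and $b$ from the proof of Lemma 2, and write $\|\cdot\|_\nu$ also for the operator norm. If $\|\mathcal P\|_\nu\le\gamma$ for all $a$, then (6) and the argument for (7) give
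$$\|G^N\|_\infty^2\le\kappa\,t^{-p}\,b^{N+1}(\gamma\rho)^{2N}. \tag{8}$$

To bound $\|\mathcal P\|_\nu$ in the first two models, we use an identity of Kato (1960, Lemma 4; see also Szyld, 2006): a bounded idempotent $\Pi\ne0,I$ on a Hilbert space satisfies $\|I-\Pi\|=\|\Pi\|$. Bounded functions are dense in $L^2(\nu)$, so any idempotent $\Pi$ on them with $\|\Pi\|_\nu<\infty$ satisfies
$$\|I-\Pi\|_\nu\le\max(1,\|\Pi\|_\nu). \tag{9}$$

### 3.1 Parametric regression with missing data

Let $Y=(V,W,X)$ consist of auxiliary variables, outcomes, and covariates, with a parametric model for $W$ given $X$. Indexing conditional means by the conditioning variables, we have $\mathcal P=I-E_{W,X}+E_X$.

**Theorem 2.** *In this model, (1)–(3) imply $\|G^N\|_\infty\le KN^{p/2}(1-\sigma)^N$.*

**Proof.** Since $(E_rs)^2\le\int s^2d\nu_{y_r}$ and $\nu_{y_r}$ has mass at most $b$, we have $\|E_r\|_\nu^2\le b$. By (5), $\|I-E_r\|_\nu^2\le b$ as well. The idempotent $I-\mathcal P=(I-E_X)E_{W,X}$ therefore has norm at most $b$, and (9) allows $\gamma=b$. Take $t=1/(\kappa N)$ in (8), so that $b^{N+1}\le4^p$. $\square$

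### 3.2 Marginal regression with missing data

Now only $E(W\mid X)$ is modeled. Put $\xi=W-E_XW$, and let $\Sigma=E_X(\xi\xi^{\top})$ be nonsingular. Then $\mathcal P=I-\Pi$, where $\Pi s=E_X(s\xi^\top)\Sigma^{-1}\xi$.

**Theorem 3.** *In this model, (1)–(3) imply $\|G^N\|_\infty\le KN^{p/2}(1-\sigma)^N$.*

**Proof.** The lower bound on the conditional densities gives $\Sigma\ge\kappa^{-1}\mathrm{Cov}_\mu(W)$ as quadratic forms. The matrix $\mathrm{Cov}_\mu(W)$ is nonsingular, because no nonzero linear combination of $W$ is almost surely constant. Since $W$ is bounded, $\xi^\top\Sigma^{-1}\xi\le B$ for a constant $B\ge1$.

For each $x$, $\Pi$ is an orthogonal projection in $L^2\{P(\cdot\mid x)\}$. This fact and the Cauchy–Schwarz inequality give
$$E_X\{(\Pi s)^2\}\le E_X(s^2),\qquad(\Pi s)^2\le(\xi^\top\Sigma^{-1}\xi)\,E_X\{(\Pi s)^2\}\le B\,E_X(s^2).$$
Use the first bound on $P(\cdot\mid x)$ and the second on $\nu_x-P(\cdot\mid x)$ to obtain
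$$\int(\Pi s)^2d\nu_x\le\{1+B(b-1)\}E_X(s^2)\le b^B\int s^2d\nu_x.$$
By (9) we may take $\gamma=b^{B/2}$. Now apply (8) with $t=1/(\kappa N)$. $\square$

### 3.3 Cox regression with missing covariates

Let $X$ be the follow-up time, $\Delta$ the failure indicator, and $Z$ the covariates. We count $(X,\Delta)$ as the first coordinate of $Y$, so that $p=1+\dim Z$.

Assume that follow-up ends at a time $\tau$ that is reached with positive probability. Precisely, before rescaling, $\mu_1$ is Lebesgue times counting measure on $[0,\tau)\times\{0,1\}$ plus an atom at $(\tau,0)$. Condition (3) then gives $P(X=\tau\mid Z)\ge c$ for a constant $c>0$.

On $[0,\tau)$, put $F(du)=P(X\in du,\Delta=0\mid Z)$. The censoring martingale is
$$dM_C(u)=d1\{X\le u,\Delta=0\}-1\{X\ge u\}\frac{F(du)}{P(X\ge u\mid Z)},$$
and
$$\mathcal Ps=\int_{[0,\tau)}h\,dM_C+E_Zs,\qquad h(u)=s(u,0,Z)-E(s\mid X\ge u,Z).$$

**Theorem 4.** *With this end-of-follow-up assumption, (1)–(3) imply $\|G^N\|_\infty\le KN^{p}(1-\sigma)^N$.*

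**Proof.** Both $E_Z\{(\mathcal Ps)^2\}$ and $E_Z(s\,\mathcal Ps)$ equal $\int h^2dF+(E_Zs)^2$, the first by the martingale isometry and the second by Fubini's theorem. Hence $E_Z\{(\mathcal Ps)^2\}\le E_Z(s^2)$.

Next, $|h(u)|\le|s(u,0,Z)|+c^{-1}E_Z|s|$. In absolute value, the jump part of $\int h\,dM_C$ is thus at most $|s|+c^{-1}E_Z|s|$, and the compensator part is at most $(c^{-1}+c^{-2})E_Z|s|$. It follows that $|\mathcal Ps|\le|s|+B\,E_Z|s|$, with $B=(1+1/c)^2$.

Write $\nu_z=Q+\eta$, where $Q=P(\cdot\mid z)$ and $\eta$ has mass at most $\kappa t$. The two bounds give
$$\|\mathcal Ps\|_{L^2(Q)}\le\|s\|_{L^2(Q)},\qquad\|\mathcal Ps\|_{L^2(\eta)}\le\|s\|_{L^2(\eta)}+B\sqrt{\kappa t}\,\|s\|_{L^2(Q)}.$$
By the triangle inequality in $\mathbb R^2$ and integration over $z$, we may take $\gamma=1+B\sqrt{\kappa t}$. Apply (8) with $t=1/(\kappa N^2)$, for which $\gamma^N\le e^B$ and $b^{N+1}\le4^p$. $\square$

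The end-of-follow-up assumption does not appear in the statement of Chen's Theorem 4, but it cannot simply be dropped. Let $X$, $\Delta$, and $Z$ be independent and uniform on $[0,1]$, $\{0,1\}$, and $\{-1,1\}$. Let $Z$ be missing with constant probability $\rho\in(0,1)$. Then (1)–(3) hold, yet for $s=Z(1-2\Delta)$ the function $Gs=\rho Z\{1-\Delta+\tfrac12\log(1-X)\}$ is unbounded.

## 4 Discussion

Theorem 1 recovers Chen's theorem under its original conditions and with a sharper rate. The proof balances two effects of the added point masses. They multiply the $L^2$ bound on $I-m$ by $1+O(t)$, and they bound point evaluation at a cost of order $t^{-p/2}$. Over $N$ steps, a value of $t$ of order $1/N$ keeps the first effect bounded. We do not claim that the exponent $p/2$ is optimal.

The argument has several antecedents. Expanding the product that defines $\nu$ writes $\|s\|_\nu^2$ as a weighted sum of the squared conditional norms used by Chen, so the underlying quantities are his. Weighting them by powers of $t$ resembles the familiar rescaling that makes a triangular matrix nearly diagonal. Deriving a pointwise bound from a weighted $L^2$ bound, and then tuning the weight, is in the spirit of Davies (1987). Lemma 1 is an elementary instance of Kato's identity. The contribution here is the choice of $\nu$, whose product form allows Lemma 1 to be applied directly to each missing data pattern.
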